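# A Short Proof of Optimality Conditions Using Approximations in Nonsmooth Vector Optimization

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the second-order sufficient condition of Khanh and Tuan for nondifferentiable vector problems with a cone constraint. As in their theorem, the variable space is finite dimensional, the approximations are asymptotically pointwise compact, and the first-order ones are bounded. A one-sided estimate replaces their nested case analysis and allows weaker hypotheses. Two slips in the original statement are corrected, and examples show that it is false if either is left in place. The other five theorems of their paper are also proved. The two second-order necessary conditions, known to be false as first stated, are obtained under an added scalarization hypothesis.

## 1. Introduction

Approximations are sets of linear or bilinear mappings that take the place of derivatives in a Taylor formula. They are due to Jourani and Thibault [5] at the first order and to Allali and Amahroq [1] at the second, and they may exist for discontinuous mappings. Khanh and Tuan [6] used them to study the problem

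$$\text{(P)}\qquad \min f(x)\quad\text{subject to}\quad g(x)\in -K.$$

Here $f:X\to Y$ and $g:X\to Z$ act between normed spaces, $Y$ is ordered by a closed convex cone $C$, and $K\subseteq Z$ is a closed convex cone. See [8] for a later application to fractional problems.

There are six theorems in [6]. Its two second-order necessary conditions were declared incorrect in [7]. We therefore take its main theorem to be the sufficient condition for nondifferentiable data, [6, Theorem 4.9]. The only earlier proof we know is the one in [6]. It invokes a dichotomy of Jiménez and Novo [4] and subdivides it into five limit computations. Three of these compare the growth of the bilinear terms with the rate at which a feasible sequence bends away from its tangent.

We show that no such comparison is needed. If the conclusion of the theorem fails, one expansion of the Lagrangian gives

$$\ell_n(w_n)+2q_n\le o(1),$$

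where $\ell_n$ is linear, $w_n$ is the second-order displacement of a feasible sequence, and $q_n$ collects the bilinear terms. The hypothesis on recession directions bounds $q_n$ from below, so $\ell_n(w_n)$ is bounded from above. The hypothesis on asymptotic tangents then forces $w_n$ to be bounded, and a passage to the limit gives the contradiction. The whole proof consists of Remark 2.3, Lemmas 2.4 and 2.5, formulas (2) and (3), and the proof of Theorem 4.6.

The argument also proves more. The multipliers may depend on the direction, and the first-order equality becomes an inequality on critical directions only. Both second-order approximations may be unbounded, provided each satisfies the recession condition. The theorem of [6] follows as Corollary 4.7. Its statement, in the preprint text that we follow, has a misprinted subscript and omits a closure. Examples 4.8 and 4.9 show that both must be repaired.

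Several ingredients are borrowed. The contradiction scheme and the normalization of unbounded operators are those of [6]. Normalizing an unbounded displacement to obtain an asymptotic tangent is due to Penot [10] (see also [9, Proposition 2.2]), and the restriction to $v^\perp$ is taken from [4]. The view that sufficient conditions need only lower estimates is developed for second subderivatives in [2, 3]. Our contribution is to separate the bilinear terms from the geometry of the feasible set. No result of these papers is used in the proofs.

We write $S=g^{-1}(-K)$ and fix $x_0\in S$. The spaces of bounded linear and bilinear mappings are $L(X,Y)$ and $B(X,X,Y)$. The cones $C^*$ and $K^*$ consist of the continuous linear functionals that are nonnegative on $C$ and $K$, respectively. Put

$$K(g(x_0))=\{\lambda(k+g(x_0))\mid \lambda\ge0,\ k\in K\},$$
$$\Lambda=\{(y^*,z^*)\in C^*\times K^*\mid \langle z^*,g(x_0)\rangle=0\}.$$

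When $X$ is finite dimensional, $v^\perp$ refers to a fixed inner product. Subsequences are not relabelled.

Section 2 contains the definitions and two lemmas. Section 3 treats the first-order conditions for completeness and is not used later. Section 4 treats the second-order conditions.

## 2. Preliminaries

**Definition 2.1** [5, 1]. Let $h:X\to Y$. A set $A_h\subseteq L(X,Y)$ is a *first-order approximation* of $h$ at $x_0$ if, as $u\to0$,

$$h(x_0+u)-h(x_0)\in A_hu+o(\|u\|).$$

The pair $(A_h,B_h)$, where $B_h\subseteq B(X,X,Y)$, is a *second-order approximation* if in addition

$$h(x_0+u)-h(x_0)\in A_hu+B_h(u,u)+o(\|u\|^2).$$

Let $E$ be a nonempty subset of $L(X,Y)$ or $B(X,X,Y)$. Within that space, $\text{p-cl}\,E$ denotes the set of pointwise limits of sequences in $E$. Likewise $\text{p-}E_\infty$ denotes the set of pointwise limits of sequences $t_nM_n$ with $M_n\in E$ and $t_n\to0^+$. Put

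$$\widehat E=\text{p-cl}\,E\cup(\text{p-}E_\infty\setminus\{0\}).$$

We always have $0\in\text{p-}E_\infty$. If $E$ is bounded, then $\text{p-}E_\infty=\{0\}$ and $\widehat E=\text{p-cl}\,E$.

The set $E$ is *asymptotically p-compact* if

- every bounded sequence in $E$ has a pointwise convergent subsequence;
- whenever $M_n\in E$ and $\|M_n\|\to\infty$, a subsequence of $M_n/\|M_n\|$ has a nonzero pointwise limit.

**Standing assumption.** $A_f$ and $A_g$ are asymptotically p-compact first-order approximations of $f$ and $g$ at $x_0$. Wherever $B_f$ and $B_g$ occur, they are asymptotically p-compact, and $(A_f,B_f)$, $(A_g,B_g)$ are second-order approximations.

**Definition 2.2** (see [4, 10]). For $D\subseteq X$ and $v\in X$, set

$$T(D,x_0)=\{u\mid \exists t_n\to0^+,\ \exists u_n\to u:\ x_0+t_nu_n\in D\},$$
$$T^2(D,x_0,v)=\{w\mid \exists t_n\to0^+,\ \exists w_n\to w:\ x_0+t_nv+\tfrac12t_n^2w_n\in D\},$$
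$$T''(D,x_0,v)=\{w\mid \exists t_n,r_n\to0^+,\ \tfrac{t_n}{r_n}\to0,\ \exists w_n\to w:\ x_0+t_nv+\tfrac12t_nr_nw_n\in D\}.$$

**Remark 2.3.** (i) Let $v_n\to v$, and let $M_n$ be a bounded sequence of bilinear mappings with pointwise limit $M$. Then $M_n(v_n,v_n)\to M(v,v)$, because

$$\|M_n(v_n,v_n)-M_n(v,v)\|\le\|M_n\|(\|v_n\|+\|v\|)\|v_n-v\|.$$

The analogous fact holds for linear mappings. We use both without comment.

(ii) Let $h$ be $f$ or $g$, and let $x_n=x_0+t_nv_n$ with $t_n\to0^+$ and $v_n\to v$. Along a subsequence,

$$\frac{h(x_n)-h(x_0)}{s_n}\to Pv\quad\text{for some } s_n\ge t_n \text{ and } P\in\widehat A_h.$$

Indeed, $h(x_n)-h(x_0)=t_nP_nv_n+o(t_n)$ with $P_n\in A_h$. Take $s_n=t_n$ if $(P_n)$ is bounded. Otherwise arrange that $\|P_n\|\to\infty$ and take $s_n=t_n\|P_n\|$.

Given $(y^*,z^*)\in Y^*\times Z^*$ and $v\in X$, we abbreviate

$$\mathcal A=\{y^*\circ P+z^*\circ Q\mid P\in\text{p-cl}\,A_f,\ Q\in\text{p-cl}\,A_g\},$$
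$$\mathcal B(v)=\{\langle y^*,M(v,v)\rangle+\langle z^*,N(v,v)\rangle\mid M\in\text{p-cl}\,B_f,\ N\in\text{p-cl}\,B_g\}.$$

The *recession condition* for $(y^*,z^*)$ at $v$ is

$$\text{(R)}\qquad
\begin{aligned}
\langle y^*,M(v,v)\rangle&>0\quad\text{for all } M\in\text{p-}(B_f)_\infty\setminus\{0\},\\
\langle z^*,N(v,v)\rangle&>0\quad\text{for all } N\in\text{p-}(B_g)_\infty\setminus\{0\}.
\end{aligned}$$

Its second line is vacuous if $B_g$ is bounded. The next lemma is the only place where unbounded bilinear terms need attention.

**Lemma 2.4.** *Assume (R), and let $M_n\in B_f$, $N_n\in B_g$ and $v_n\to v$. Then a subsequence of*

$$q_n=\langle y^*,M_n(v_n,v_n)\rangle+\langle z^*,N_n(v_n,v_n)\rangle$$

*tends to some $q\in\mathcal B(v)\cup\{+\infty\}$.*

**Proof.** If $(M_n)$ is bounded, a subsequence of the first summand tends to $\langle y^*,M(v,v)\rangle$ with $M\in\text{p-cl}\,B_f$. Otherwise we may assume that $\|M_n\|\to\infty$ and that $M_n/\|M_n\|$ has a nonzero pointwise limit. By (R), the first summand divided by $\|M_n\|$ then has a positive limit, so the summand tends to $+\infty$. The second summand is treated in the same way. Neither limit is $-\infty$, so they can be added. □

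The point $x_0$ is *locally weakly efficient*, written $x_0\in\mathrm{LWE}(f,g)$, if $f(x)-f(x_0)\notin-\operatorname{int}C$ for all $x\in S$ near $x_0$. It is *locally firm efficient of order* $m\in\{1,2,\dots\}$, written $x_0\in\mathrm{LFE}(m,f,g)$, if for some $\gamma>0$,

$$d(f(x)-f(x_0),-C)\ge\gamma\|x-x_0\|^m\quad\text{for all }x\in S\text{ near }x_0.$$

A unit vector $v\in T(S,x_0)$ is *critical* if

$$Pv\in-C\quad\text{and}\quad Qv\in-\operatorname{cl}K(g(x_0))\quad\text{for some }P\in\widehat A_f,\ Q\in\widehat A_g.\tag{1}$$

**Lemma 2.5.** *Let $X$ be finite dimensional and $x_0\notin\mathrm{LFE}(m,f,g)$. Then there are a critical vector $v$ and points $x_n=x_0+t_nv_n\in S$ such that*

$$t_n\to0^+,\qquad v_n\to v,\qquad v_n-v\in v^\perp,\qquad d(f(x_n)-f(x_0),-C)=o(t_n^m).$$

**Proof.** Choose $x_n\in S\setminus\{x_0\}$ with $\rho_n=\|x_n-x_0\|\to0$ and $d(f(x_n)-f(x_0),-C)<\rho_n^m/n$. We may assume that $(x_n-x_0)/\rho_n$ tends to a unit vector $v\in T(S,x_0)$.

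Let $t_n$ be the coefficient of $v$ in the decomposition of $x_n-x_0$ along $\mathbb Rv\oplus v^\perp$. Then $t_n/\rho_n\to1$, and $v_n=(x_n-x_0)/t_n$ gives the four displayed properties.

Finally, apply Remark 2.3(ii) to $f$ and $g$. Since $d(f(x_n)-f(x_0),-C)=o(t_n)$ and $g(x_n)-g(x_0)\in-K(g(x_0))$, the limits satisfy (1). □

## 3. First-order optimality conditions

The following statements are [6, Theorems 3.1 and 3.3].

**Theorem 3.1 (Necessary condition).** *Let $C$ and $K$ have nonempty interiors, let $A_g$ be bounded, and let $x_0\in\mathrm{LWE}(f,g)$. For each $u\in X$ there are $P\in\widehat A_f$, $Q\in\text{p-cl}\,A_g$ and $(y^*,z^*)\in\Lambda\setminus\{(0,0)\}$ with $\langle y^*,Pu\rangle+\langle z^*,Qu\rangle\ge0$.*

**Proof.** Take $P$ and $Q$ from Remark 2.3(ii) for $x_n=x_0+u/n$. If $Pu\notin-\operatorname{int}C$, separation gives $y^*\in C^*\setminus\{0\}$ with $\langle y^*,Pu\rangle\ge0$, and we take $z^*=0$.

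Otherwise $f(x_n)-f(x_0)\in-\operatorname{int}C$, and hence $g(x_n)\notin-K$, for large $n$. Fix $s>0$. By convexity of $K$, we have $g(x_0)+sn(g(x_n)-g(x_0))\notin-K$ once also $sn\ge1$. Thus $g(x_0)+sQu\notin-\operatorname{int}K$ for every $s>0$.

Separation gives $z^*\in K^*\setminus\{0\}$ with $\langle z^*,g(x_0)+sQu\rangle\ge0$ for all $s>0$. Letting $s\to0$ and $s\to\infty$ yields $\langle z^*,g(x_0)\rangle=0$ and $\langle z^*,Qu\rangle\ge0$. Take $y^*=0$. □

**Theorem 3.2 (Sufficient condition).** *Let $X$ be finite dimensional. Suppose that for every unit $v\in T(S,x_0)$ and all $P\in\widehat A_f$, $Q\in\widehat A_g$, some $(y^*,z^*)\in\Lambda$ satisfies $\langle y^*,Pv\rangle+\langle z^*,Qv\rangle>0$. Then $x_0\in\mathrm{LFE}(1,f,g)$.*

**Proof.** Under (1), both summands are nonpositive for every pair in $\Lambda$. So there is no critical vector, and the conclusion follows from Lemma 2.5. □

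## 4. Second-order optimality conditions

For $(y^*,z^*)\in\Lambda$, let $\varphi=y^*\circ f+z^*\circ g$ be the Lagrangian. Suppose that $x_n=x_0+t_nv_n$ with $t_n\to0^+$ and $v_n\to v$. Definition 2.1 gives

$$\frac{\varphi(x_n)-\varphi(x_0)}{t_n^2}=\frac{\ell_n(v_n)}{t_n}+q_n+o(1),\tag{2}$$

where $\ell_n=y^*\circ P_n+z^*\circ Q_n$ with $P_n\in A_f$, $Q_n\in A_g$, and $q_n$ has the form given in Lemma 2.4. In this section $A_f$ and $A_g$ are always bounded. So $(\ell_n)$ is bounded, and we may assume that it converges pointwise to some $\ell\in\mathcal A$.

For sufficient conditions, we use (2) along the sequence of Lemma 2.5 with $m=2$. We have $\langle z^*,g(x_n)-g(x_0)\rangle\le0$, and $\langle y^*,y\rangle\le\|y^*\|\,d(y,-C)$ for all $y\in Y$. Hence

$$\frac{\ell_n(v_n)}{t_n}+q_n\le o(1).\tag{3}$$

For necessary conditions, we put $G(z^*)=\{x\in S\mid\langle z^*,g(x)\rangle=0\}$ and assume

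$$\text{(H)}\qquad \langle y^*,f(x)-f(x_0)\rangle\ge0\quad\text{for all }x\in G(z^*)\text{ near }x_0.$$

Then the left side of (2) is eventually nonnegative if $x_n\in G(z^*)$. The proofs of [6, Theorems 4.1 and 4.7] infer (H) from weak efficiency. This inference is valid for $Y=\mathbb R$ and $C=\mathbb R_+$, but not in general.

### 4.1. The first-order differentiable case

Here $f$ and $g$ are Fréchet differentiable at $x_0$, with $A_f=\{f'(x_0)\}$ and $A_g=\{g'(x_0)\}$. Let $\Lambda_0$ consist of the pairs in $\Lambda$ with $y^*\circ f'(x_0)+z^*\circ g'(x_0)=0$. For such pairs, $\ell_n=0$.

**Theorem 4.1 (Necessary condition).** *Let $B_g$ be bounded, let $(y^*,z^*)\in\Lambda_0$ satisfy (H), and let $v\in T(G(z^*),x_0)$. Then either $\mathcal B(v)$ contains a nonnegative number, or*

$$\langle y^*,M(v,v)\rangle\ge0\quad\text{for some }M\in\text{p-}(B_f)_\infty\setminus\{0\}.\tag{4}$$

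**Proof.** Use (2) along a sequence in $G(z^*)$ defining $v$. If (4) fails, then (R) holds for $(-y^*,-z^*)$. Lemma 2.4, applied to this pair, gives $q_n\to q\in\mathcal B(v)\cup\{-\infty\}$. By (2) and (H), $q\ge0$. □

**Example 4.2.** Efficiency cannot replace (H). Let $X=Z=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $K=\mathbb R_+$, $g=0$ and $f(x)=(-x^2,x^2)$. The point $x_0=0$ is efficient. Use the approximations given by Taylor's formula, with $y^*=(1,0)$, $z^*=0$ and $v=1$. Then $\mathcal B(v)=\{-1\}$ and (4) fails.

**Theorem 4.3 (Sufficient condition).** *Let $X$ be finite dimensional. Suppose that for each critical $v$, some pair in $\Lambda_0$ satisfies (R) and $\mathcal B(v)\subseteq(0,\infty)$. Then $x_0\in\mathrm{LFE}(2,f,g)$.*

**Proof.** Otherwise Lemma 2.5, (3) and Lemma 2.4 give a critical $v$ and a nonpositive $q\in\mathcal B(v)\cup\{+\infty\}$, which is impossible. □

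For a critical $v$ and a pair in $\Lambda_0$, the numbers $\langle y^*,f'(x_0)v\rangle$ and $\langle z^*,g'(x_0)v\rangle$ are nonpositive with sum zero, so both vanish. Thus every critical vector is among the directions tested in [6, Theorem 4.5], and that theorem follows.

### 4.2. The nondifferentiable case

**Theorem 4.4 (Necessary condition).** *Let $A_f$, $A_g$ and $B_g$ be bounded, and let $(y^*,z^*)\in\Lambda$ satisfy (H).*

*(i) For each $v\in T(G(z^*),x_0)$, some $\ell\in\mathcal A$ satisfies $\ell(v)\ge0$.*

*(ii) If every element of $\mathcal A$ vanishes at $v\in X$, then either (4) holds or both of the following do:*

- *(a) for each $w\in T^2(G(z^*),x_0,v)$, there are $\ell\in\mathcal A$ and $q\in\mathcal B(v)$ with $\ell(w)+2q\ge0$;*
- *(b) for each $w\in T''(G(z^*),x_0,v)$, there is $\ell\in\mathcal A$ with $\ell(w)\ge0$.*

**Proof.** Part (i) follows from (H) and Remark 2.3(ii) with $s_n=t_n$.

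For (ii), take points $x_0+t_n(v+\frac12r_nw_n)\in G(z^*)$ defining $w$, where $r_n=t_n$ in (a). By (2) and (H),

$$\ell_n(w_n)+\frac{2t_n}{r_n}\,(q_n+o(1))\ge0.$$

If (4) fails, Lemma 2.4 applied to $(-y^*,-z^*)$ gives $q_n\to q\in\mathcal B(v)\cup\{-\infty\}$. In (a) we obtain $\ell(w)+2q\ge0$, so $q$ is finite. In (b), $q_n$ is bounded above and $t_n/r_n\to0$, so $\ell(w)\ge0$. □

**Remark 4.5.** This gives the conclusion of [6, Theorem 4.7], with the additional recession element in its part (b) taken to be zero. Example 4.2, with $w=0$, again shows that efficiency cannot replace (H).

The proofs use the inequality in (H) only along one subsequence. Suppose that $C$ is defined by finitely many inequalities $\langle y_i^*,y\rangle\ge0$ and that $x_0\in\mathrm{LWE}(f,g)$. Along any feasible sequence tending to $x_0$, one of the $y_i^*$ then satisfies the inequality in (H) infinitely often. As we recall it, this polyhedral setting is the one adopted in [7], whose full text we have not consulted.

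We now come to the main result.

**Theorem 4.6 (Sufficient condition).** *Let $X$ be finite dimensional, and let $A_f$ and $A_g$ be bounded. Suppose that for each critical $v$ there is a pair $(y^*,z^*)\in\Lambda$ which satisfies (R) and for which every $\ell\in\mathcal A$ satisfies $\ell(v)\ge0$ and*

- *(a) $\ell(w)+2q>0$ for all $w\in T^2(S,x_0,v)\cap v^\perp$ and $q\in\mathcal B(v)$;*
- *(b) $\ell(w)>0$ for all nonzero $w\in T''(S,x_0,v)\cap v^\perp$.*

*Then $x_0\in\mathrm{LFE}(2,f,g)$.*

**Proof.** Suppose not. Take $v$, $t_n$, $v_n$ from Lemma 2.5 with $m=2$, and take the pair $(y^*,z^*)$ belonging to $v$. Put $w_n=2(v_n-v)/t_n$. Then

$$w_n\in v^\perp,\qquad t_nw_n\to0,\qquad x_0+t_nv+\tfrac12t_n^2w_n\in S.$$

Since $\ell_n(v)\ge0$, inequality (3) gives

$$\ell_n(w_n)+2q_n\le o(1).\tag{5}$$

By Lemma 2.4, we may assume that $q_n\to q\in\mathcal B(v)\cup\{+\infty\}$. So $q_n$ is bounded below, and (5) shows that $\ell_n(w_n)$ is bounded above.

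It follows that $(w_n)$ is bounded. Otherwise, along a subsequence, $\|w_n\|\to\infty$ and $w_n/\|w_n\|$ tends to a unit vector $\bar w\in v^\perp$ with $\ell(\bar w)\le0$. The numbers $r_n=t_n\|w_n\|$ satisfy $r_n\to0^+$ and $t_n/r_n\to0$, so $\bar w\in T''(S,x_0,v)$. This contradicts (b).

Hence we may assume that $w_n\to w\in T^2(S,x_0,v)\cap v^\perp$. Now (5) gives $\ell(w)+2q\le0$. In particular $q$ is finite, so $q\in\mathcal B(v)$, and (a) is contradicted. □

**Corollary 4.7** ([6, Theorem 4.9], corrected). *Let $X$ be finite dimensional, let $A_f$, $A_g$ and $B_g$ be bounded, and let $(y^*,z^*)\in\Lambda$. Then $x_0\in\mathrm{LFE}(2,f,g)$ under the following two conditions.*

*(i) $\langle y^*,Pv\rangle+\langle z^*,Qv\rangle=0$ for all $v\in T(S,x_0)$, $P\in A_f$ and $Q\in A_g$.*

*(ii) For each critical $v$, we have $\langle y^*,M(v,v)\rangle>0$ for all $M\in\text{p-}(B_f)_\infty\setminus\{0\}$, and every $\ell\in\mathcal A$ satisfies*

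- *(a) $\ell(w)+2q>0$ for all $w\in T^2(S,x_0,v)\cap v^\perp$ and $q\in\mathcal B(v)$;*
- *(b) $\ell(w)+\langle y^*,M(v,v)\rangle>0$ for all nonzero $w\in T''(S,x_0,v)\cap v^\perp$ and all $M\in\text{p-}(B_f)_\infty$.*

**Proof.** Apply Theorem 4.6 with the same pair for every $v$. Taking pointwise limits in (i) gives $\ell(v)=0$ for all $\ell\in\mathcal A$. The first line of (R) is assumed, and the second is vacuous. Setting $M=0$ in (b) gives condition (b) of the theorem. □

The corollary differs from the statement in [6] in two places. First, that statement lists $B_f$ as bounded, although its proof uses the boundedness of $B_g$ and lets $B_f$ be unbounded. Second, it omits the closure in (1), although its proof takes a limit in $-K(g(x_0))$. The closure makes no difference if, for instance, $g(x_0)=0$ or $K=\mathbb R^p_+$. The next two examples show that each slip alone makes the statement false.

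**Example 4.8** (bounded $B_f$ in place of bounded $B_g$). Let $X$ be the Euclidean plane, $Y=Z=\mathbb R$, $C=K=\mathbb R_+$, $x_0=0$ and $f=0$. Let $g(x)=0$ if $x_2=x_1^2$, and $g(x)=\|x\|^2$ otherwise. Then $S$ is a parabola. Take

$$A_f=A_g=\{0\},\qquad B_f=\{0\},\qquad B_g=\{\operatorname{diag}(1,s)\mid s\in\mathbb R\}.$$

The second-order expansion of $g$ is exact, with $s=1$ off $S$ and $s=-1/x_1^2$ on $S\setminus\{0\}$.

Let $y^*=z^*=1$. The critical vectors are $v=(\pm1,0)$, and we have $\mathcal A=\{0\}$ and $\mathcal B(v)=\{1\}$. So (i) and (ii)(a) of Corollary 4.7 hold. If $t_nv+\frac12t_nr_nw_n\in S$ as in the definition of $T''$, the second coordinate of $w_n$ is $O(t_n/r_n)$. Hence $T''(S,0,v)\cap v^\perp$ has no nonzero element, and the rest of (ii) is vacuous. Yet $x_0\notin\mathrm{LFE}(2,f,g)$, since $f$ is constant and $x_0$ is not isolated in $S$.

**Example 4.9** (no closure in (1)). Let $X=Y=\mathbb R$, $C=\mathbb R_+$, $x_0=0$, and

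$$K=\Big\{z\in\mathbb R^3\ \Big|\ z_1\ge\sqrt{z_2^2+z_3^2}\Big\},\qquad f(x)=-x^2,\qquad g(x)=-(1,\cos x,\sin x).$$

Use the approximations given by Taylor's formula, with $y^*=1$ and $z^*=0$. Condition (i) of Corollary 4.7 holds. For $v=\pm1$, the inclusion $g'(0)v\in-K(g(0))$ would require $(1,1,v/\lambda)\in K$ for some $\lambda>0$, which is impossible. Without the closure, condition (ii) would therefore be vacuous. But $S=\mathbb R$, and $x_0$ is not even locally weakly efficient.

Finally, Theorem 4.6 covers data that Corollary 4.7 does not.

**Example 4.10.** Let $X$ be the Euclidean plane, $Y=Z=\mathbb R$, $C=K=\mathbb R_+$, $x_0=0$, $f(x)=x_1^2+\max\{x_2,2x_2\}$ and $g(x)=-x_2$. Take

$$A_f=\{(0,1),(0,2)\},\quad B_f=\{\operatorname{diag}(1,0)\},\quad A_g=\{(0,-1)\},\quad B_g=\{0\}.$$

The critical vectors are $v=(\pm1,0)$, and both second-order tangent sets meet $v^\perp$ in $\{0\}\times\mathbb R_+$. For $(y^*,z^*)=(1,0)$, we have $\mathcal A=A_f$ and $\mathcal B(v)=\{1\}$. So Theorem 4.6 gives $x_0\in\mathrm{LFE}(2,f,g)$. In contrast, condition (i) of Corollary 4.7 at the tangent vector $(0,1)$ forces $y^*=z^*=0$, and then (ii)(a) fails.
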